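# On Secure Distributed Storage over Two-Way Networks with Compromised Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source must place a file on $n$ storage nodes that communicate over an arbitrary graph of two-way links. Any $\ell+1$ nodes must be able to recover the file, a passive eavesdropper on any $\ell$ nodes must learn nothing, and no node may download more than $\Gamma$ units. We bound the *secrecy capacity* by $\Gamma/\Lambda$, where $\Lambda$ is a graph parameter defined by tree decompositions. The bound holds for nonlinear, interactive protocols with private randomness at every node. We then achieve $c_\ell\Gamma/\Lambda^{\ell}$ on every graph on which the task is possible, with $c_\ell>0$ depending only on $\ell$. For fixed $\ell$, this identifies exactly the families of networks whose capacity stays bounded away from zero. For $\ell=1$, it gives the capacity of every such graph within an absolute constant factor. We also find a sharp threshold. Connectivity $2\ell+1$ guarantees a capacity of order at least $\Gamma/\ell$, while connectivity $2\ell$ can leave only $O(\ell^2\Gamma/n)$.

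## I. Introduction

In a peer-to-peer storage system, the owner of a file usually reaches only a few nodes directly. The other nodes obtain their coded pieces from their peers. A compromised node therefore reveals everything that passes through it, in addition to what it keeps.

Pawar, El Rouayheb and Ramchandran [1] studied this effect for the traffic caused by repair. They bounded the secrecy capacity by a cut argument. They attained the bound in the *bandwidth-limited regime*, where only downloads are constrained, when all surviving nodes help in each repair. Shah, Rashmi and Kumar [2] extended this to any number of helpers. The paper [1] closes by asking for the secrecy capacity of general multicast networks with a fixed number of compromised nodes.

For wiretapped links of equal capacity in an acyclic network, the answer is a minimum cut [3]. With unequal capacities, the exact problem is as hard as multiple unicast [4]. For compromised nodes, Sayyari and Langberg [5] give codes for acyclic networks under structural assumptions. Links between peers, however, carry data in both directions.

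The closest work is that of Shah, Rashmi and Ramchandran [6], who posed the placement problem studied here. The task is possible exactly when no $\ell$ nodes separate another node from the source. A separate secure transmission [7] to every node then solves it with total traffic $O(n^2)$. For fixed $\ell$, the algorithm of [6] needs only $O(n)$, but it requires an ordering in which every node not adjacent to the source has $\ell+1$ earlier neighbors. For other graphs, [6] offers heuristics. To our knowledge, it was not known whether linear traffic is always possible.

We show that it is not. Let the source and the nodes form a ring, and let $\ell=1$. Every node has two disjoint paths to the source, so cuts suggest a constant rate. Yet every protocol sends a total of at least $\lfloor n^2/4\rfloor$ times the size of the file. We then show that long sequences of small separators, as in the ring, are the only obstacle to a rate independent of $n$. They cannot occur at connectivity $2\ell+1$.

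Section II describes the model, and Section III states the results. Section IV reviews two special cases. Section V proves the upper bound. Section VI constructs codes for well-connected networks, and Section VII treats general networks. Section VIII concludes.

## II. Model

### A. Storage network

The network is a finite undirected graph $G$ with a source $s$ and $n\ge\ell+1$ storage nodes, where $\ell\ge1$. For a set $X$ of nodes, $N(X)$ denotes its neighbors outside $X$. We call $G$ *$\kappa$-connected* if no set of fewer than $\kappa$ storage nodes separates another storage node from $s$. Storage networks are assumed to be $(\ell+1)$-connected, which is necessary for a positive rate [6], [7]. We study the placement of the file, so nodes do not fail.

### B. Protocols

The source holds a uniformly distributed file $S$. Every node $v$, including $s$, may hold a finite random variable $\omega_v$. These variables and $S$ are mutually independent.

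A protocol is a fixed finite sequence of transmissions over the links, each from a fixed finite alphabet. The size of a message is the logarithm of the size of its alphabet. Each message is an arbitrary function of what its sender knows at that time. The *view* $D_v$ of a storage node consists of $\omega_v$ and all messages it receives. We write $D_X=(D_v)_{v\in X}$.

Storage is not constrained. A data collector may read any $\ell+1$ storage nodes.

### C. Eavesdropper model

Eve knows the protocol and obtains the views of at most $\ell$ storage nodes of her choice. She does not alter any message.

## III. Problem Statement and Results

### A. Secrecy capacity

We require, for all sets $Q$ and $E$ of storage nodes,
$$H(S\mid D_Q)=0\ \text{ if }|Q|=\ell+1,\qquad I(S;D_E)=0\ \text{ if }|E|\le\ell. \tag{1}$$
The secrecy capacity $C_s$ is the supremum of $\Gamma H(S)/\gamma$ over protocols satisfying (1), where $\gamma$ is the largest total download of a storage node.

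Let $U$ be a nonempty set of storage nodes. An *$\ell$-decomposition* of $U$ is a sequence of *bags* $U_1,\dots,U_r$ with union $U$ such that:

- every link with both ends in $U$ lies inside some bag;
- for $j>1$, the overlap $F_j=U_j\cap(U_1\cup\dots\cup U_{j-1})$ has at most $\ell$ nodes and lies inside one earlier bag.

This is a tree decomposition of $G[U]$ in which adjacent bags share at most $\ell$ nodes. Let $L$ be the number of bags with more than $\ell$ nodes. Let $\partial U$ be the set of nodes of $U$ that have a neighbor outside $U$. Define
$$\Lambda=\max \frac{L}{|\partial U|},$$
where the maximum is over all $U$ and all $\ell$-decompositions of $U$. A single bag of $\ell+1$ nodes shows that $\Lambda\ge1/(\ell+1)$.

### B. Results

**Theorem 1 (Upper Bound).** *For every $\ell$-decomposition of $U$, and every protocol satisfying (1), the messages entering $U$ have total size at least $L\,H(S)$. Consequently $C_s\le\Gamma/\Lambda$.*

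**Theorem 2 (Connectivity Threshold).**

*(a) If $G$ is $\kappa$-connected with $\kappa\ge2\ell+1$, then*
$$C_s\ \ge\ \frac{\Gamma}{e}\cdot\frac{\kappa-2\ell}{\kappa+2\ell}.$$

*(b) For $n=m\ell$ with $m\ge2$, there is a $2\ell$-connected network with $C_s\le2\ell^2\Gamma/(n-\ell)$. On it, every protocol satisfying (1) has total traffic at least $\lfloor m^2/4\rfloor H(S)$.*

Our main result needs only the necessary connectivity.

**Theorem 3 (General Networks).** *For every $\ell$ there is $c_\ell>0$ such that every $(\ell+1)$-connected network satisfies*
$$c_\ell\,\frac{\Gamma}{\Lambda^{\ell}}\ \le\ C_s\ \le\ \frac{\Gamma}{\Lambda}.$$
*For fixed $\ell$, a family of such networks therefore has $C_s/\Gamma$ bounded away from zero if and only if $\Lambda$ is bounded. For $\ell=1$, we have $C_s=\Theta(\Gamma/\Lambda)$.*

The threshold also appears in multicast with link capacities. In this variant each link has a rational capacity, shared by its two directions, and downloads are not otherwise limited. Designated receivers must decode $S$ and may also transmit. Eve observes at most $\ell$ *relays*, which are the nodes other than the source and the receivers. Let $h_j$ be the smallest source–receiver cut capacity that remains after deleting at most $j$ relays.

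**Theorem 4 (Multicast).** *In this variant, the secrecy capacity is at least $h_{2\ell}/(4\ell+2)$. For every $\ell$, its ratio to $h_{2\ell-1}$ can be arbitrarily small.*

All our codes are linear and use randomness only at the source. Their design uses knowledge of the whole graph.

## IV. Special Cases

### A. Separate transmissions

The source can compute a threshold share for each node and send it, split into $\ell+1$ additive pieces, along disjoint paths [6], [7]. A neighbor of the source receives its share directly. Each node downloads at most $n+\ell$ symbols per file symbol, so $C_s\ge\Gamma/(n+\ell)$. By Theorem 2(b), this simple method is order-optimal in the worst case for every fixed $\ell$.

### B. Propagating networks

Suppose the storage nodes can be ordered so that each is adjacent to $s$ or has $\ell+1$ earlier neighbors. The scheme of [6] gives each node one row of a random symmetric bivariate polynomial. A node recovers its row from one symbol sent by each of $\ell+1$ earlier neighbors, so $C_s\ge\Gamma/(\ell+1)$.

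Connectivity alone does not provide such an ordering. In a graph of large girth, the process stops at the neighbors of $s$. Our codes will instead let each node forward some data in the clear, and hide that data with an outer code.

## V. Upper Bound on Secrecy Capacity

We prove Theorem 1 by gluing together pieces of different executions of the protocol. The resampling step is in the spirit of the copy argument of Zhang and Yeung [8].

Put $F_1=\emptyset$. Construct variables $\tilde D_v$, $v\in U$, one bag at a time. Given the variables already drawn, draw $\tilde D_{U_j\setminus F_j}$ from the true conditional law of $D_{U_j\setminus F_j}$ given $D_{F_j}=\tilde D_{F_j}$. Since $F_j$ lies in one earlier bag, induction shows that $\tilde D_{U_j}$ has the same law as $D_{U_j}$. The chain rule gives
$$H(\tilde D_U)=\sum_j H(D_{U_j}\mid D_{F_j}). \tag{2}$$

Every link inside $U$ lies in a bag. Hence, with probability one, each message that $\tilde D_U$ records on such a link is the prescribed function of its sender's earlier view. By induction on time, $\tilde D_U$ is determined by its private random variables and its messages from outside $U$. If those messages have total size $J$, then
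$$H(\tilde D_U)\le J+\sum_{v\in U}H(\omega_v). \tag{3}$$

On the other hand,
$$
\begin{aligned}
H(D_{U_j}\mid D_{F_j})&=I(S;D_{U_j}\mid D_{F_j})+H(D_{U_j}\mid D_{F_j},S)\\
&\ge I(S;D_{U_j}\mid D_{F_j})+H(D_{U_j}\mid D_{U_1\cup\dots\cup U_{j-1}},S).
\end{aligned}
$$
By (1), the mutual information equals $H(S)$ whenever $|U_j|>\ell$. Summing over $j$ and using (2),
$$H(\tilde D_U)\ge L\,H(S)+H(D_U\mid S)\ge L\,H(S)+\sum_{v\in U}H(\omega_v).$$
Comparison with (3) gives $J\ge L\,H(S)$. Since $J\le\gamma|\partial U|$, Theorem 1 follows. ∎

*Proof of Theorem 2(b).* Take disjoint groups $Q_1,\dots,Q_m$ of $\ell$ nodes. Join consecutive groups completely, and join $s$ to $Q_1\cup Q_m$. Deleting fewer than $2\ell$ nodes destroys at most one group, so the network is $2\ell$-connected.

For $i\le m/2$, take $U=Q_i\cup\dots\cup Q_{m+1-i}$ with bags $Q_j\cup Q_{j+1}$. By Theorem 1, the two end groups together download at least $(m+1-2i)H(S)$. The case $i=1$ bounds $C_s$. The sum over $i$ is $\lfloor m^2/4\rfloor H(S)$. ∎

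## VI. Secrecy Capacity of Well-Connected Networks

Our protocols consist of several runs. In each run, a set $A$ of storage nodes is declared *untrusted*. All other nodes, including $s$, are *trusted*. The run delivers a message to every trusted node and hides it from any $\ell$ untrusted nodes. It is hidden from Eve whenever all her nodes lie in $A$.

### A. Example

Let $\ell=1$, let $G$ be the ring $s,a,x,c,y,b$, and let $A=\{a,b,c\}$. The source picks three random symbols $z_1,z_2,z_3$ whose sum is the message. It sends $z_1,z_2$ to $x$ through $a$, and $z_2,z_3$ to $y$ through $b$. Then $x$ and $y$ exchange $z_1$ and $z_3$ through $c$.

Both $x$ and $y$ learn three symbols, while each untrusted node sees two. The run is useful because the ratio $3/2$ exceeds $\ell$.

### B. Code construction

A *cluster* is a connected subset of $A$. A partition $\mathcal P$ of the trusted nodes is *proper* if no link joins two different parts. Let $d_{\mathcal P}(C)$ be the number of parts adjacent to a cluster $C$.

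For rational $\rho$, call $A$ *$\rho$-good* if the clusters have nonnegative rational weights $w_C$, totaling at most 1 at each node, such that
$$\sum_C w_C\,\big(d_{\mathcal P}(C)-1\big)_+\ \ge\ \rho\,(|\mathcal P|-1)\quad\text{for every proper }\mathcal P. \tag{4}$$

We use the following orientation theorem [9]. Suppose a hypergraph satisfies $\sum_e(d_{\mathcal P}(e)-1)\ge r(|\mathcal P|-1)$ for every partition $\mathcal P$, where $r$ is an integer and $d_{\mathcal P}(e)$ counts the parts that $e$ meets. Then, for any root $s$, one can choose a sender in each hyperedge so that every nonempty $X\not\ni s$ meets at least $r$ hyperedges whose senders lie outside $X$.

**Lemma 1.** *Let $A$ be $\rho$-good and let $j<\rho$. Over a large enough field, the source can deliver $(\rho-j)\nu-o(\nu)$ symbols to all trusted nodes while hiding them from any $j$ untrusted nodes. Each untrusted node downloads at most $\nu$ symbols, and each trusted node at most $\rho\nu$.*

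*Proof.* Let $d$ be a common denominator of $\rho$ and the weights. Form a hypergraph on the trusted nodes. It has $dw_C$ copies of the set of trusted neighbors of each cluster $C$, when this set is nonempty, and $d\rho n$ copies of each link between trusted nodes. By (4), the orientation theorem applies with $r=d\rho$.

In each round, every hyperedge carries one symbol from its sender to its other members. A cluster does this along a spanning tree, so each of its nodes downloads the symbol once. The maximum flow to each trusted node is at least $d\rho$ per round.

Unroll $\nu/d$ rounds into an acyclic network. Its maximum flow to each trusted node is at least $\rho\nu-o(\nu)$. A linear network code [10] delivers a vector of this length to all of them. A trusted node is not sent symbols that it can already compute, so it downloads at most $\rho\nu$.

Any $j$ untrusted nodes see at most $j\nu$ linear forms of the vector. Over a large field, some space of forms of dimension $(\rho-j)\nu-o(\nu)$ meets the span of each such view trivially. The source chooses the vector uniformly, subject to these forms being equal to the message. ∎

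**Lemma 2.** *Let $\rho>\ell$, and let $A$ be a random $\rho$-good set. Suppose that every set of $\ell$ storage nodes lies in $A$ with probability at least $a$, and every set of $\ell+1$ with probability at most $b<a$. Then*
$$C_s\ \ge\ \frac{(\rho-\ell)(a-b)\,\Gamma}{\max_v\,[\rho\Pr(v\notin A)+\Pr(v\in A)]}.$$

*Proof.* Apply Lemma 1 with $j=\ell$ to each value of $A$, with independent keys and with $\nu$ proportional to the probability of that value. Let $M$ be the total length of the messages.

Up to $o(M)$, any $\ell+1$ nodes learn at least $(1-b)M$ message symbols. Eve's view depends on at most $(1-a)M$ of them, and otherwise on independent keys. Let the $M$ symbols be a codeword of a nested MDS coset code [11], as in [1]. This carries a perfectly secret file of $(a-b)M-o(M)$ symbols. ∎

**Lemma 3.** *If no set of fewer than $\kappa$ untrusted nodes separates two trusted nodes, then $A$ is $\kappa/2$-good.*

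*Proof.* We follow the approach of Király and Lau [12]. Contract each connected component of trusted nodes to a terminal. By Menger's theorem, any two terminals are joined by $\kappa$ paths that share no link and no nonterminal.

The reduction lemma [13] states that any link between two nonterminals can be either deleted or contracted while preserving this property. Apply it until no such link remains. The remaining nonterminals are disjoint clusters. Give each of them weight 1.

In a proper partition with at least two parts, each part is adjacent to at least $\kappa$ clusters with $d_{\mathcal P}\ge2$. Since $d-1\ge d/2$ for $d\ge2$, the left side of (4) is at least $\kappa|\mathcal P|/2$. ∎

*Proof of Theorem 2(a).* Put each storage node in $A$ independently with probability $p=\ell/(\ell+1)$. Lemmas 2 and 3 give
$$C_s\ge\frac{(\kappa/2-\ell)\,p^\ell(1-p)}{(1-p)\kappa/2+p}\,\Gamma=p^\ell\,\frac{\kappa-2\ell}{\kappa+2\ell}\,\Gamma,$$
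and $p^\ell\ge1/e$. ∎

*Proof of Theorem 4.* Scale so that all capacities and $\lambda=h_{2\ell}/(2\ell+1)$ are integers. Replace each relay by $\lambda$ copies. Replace each link of capacity $c$ by $c$ new nodes, each adjacent to all copies of the two ends. Trust only the source and the receivers.

A set of fewer than $(2\ell+1)\lambda$ untrusted nodes destroys at most $2\ell$ relays, and links of total capacity less than $h_{2\ell}$. It therefore separates no receiver from $s$. Lemmas 1 and 3, with $j=\ell\lambda$, give the rate $\lambda/2$. The original network can run this code within its capacities, and a relay sees only what its copies receive.

For the second claim, take groups $Q_1,\dots,Q_m$ of $\ell$ relays. Join $s$ to $Q_1\cup Q_m$, and join a receiver $t_i$ to $Q_i\cup Q_{i+1}$, using unit links. Then $h_{2\ell-1}\ge1$. The proof of Theorem 1 uses only that the overlaps are independent of $S$ and that $L$ bags determine $S$. Applied to the bags $Q_i\cup\{t_i\}\cup Q_{i+1}$, it bounds the rate by $2\ell/(m-1)$. ∎

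## VII. Secrecy Capacity of General Networks

We now prove the lower bound of Theorem 3. Constants in $O(\cdot)$ depend only on $\ell$.

Choose a rational $\epsilon\in(0,1/2)$ and integers $M,K$ with
$$\frac{(\ell+1)(1-\epsilon)^2}{1+\ell\epsilon}\ge\ell+\frac12,\qquad(1-\epsilon)^M\le\epsilon,\qquad K\ge\frac{(\ell+1)M}{\epsilon^2}. \tag{5}$$

For each storage node $v$, fix a set $N^*(v)$ of possible *suppliers*. It is $\{s\}$ if $v$ is adjacent to $s$, and otherwise consists of any $\ell$ neighbors of $v$. Put $N^*(s)=\emptyset$.

A *cut* $(X,T,Y)$ consists of a set $T$ of at most $K$ storage nodes and two distinct components $X,Y$ of $G-T$, with $s\in Y$ and $N(X)=N(Y)=T$. Every cut has $|T|>\ell$. A cut is *reversed* if $N^*(v)$ meets $X$ for some $v\in T$.

We will choose $A$ so that it contains no reversed cut. Every small untrusted separator is then supplied from the side of the source.

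### A. Chains of separators

Consider a graph in which some nodes are *fixed*, with given labels in $\{0,1,2\}$, and the others are *free*. A *labeling* extends these labels to all nodes so that no link joins a 0 to a 2. Its *cost* is the number of free nodes labeled 1.

A free node $u$ is *$j$-essential* if some labeling of cost at most $j$ gives it label 1 and has two paths from $u$ to fixed nodes, as follows. Apart from $u$, one path is labeled entirely 0 and the other entirely 2.

The next proof adapts the recursion of Marx, O'Sullivan and Razgon [14].

**Lemma 4.** *For each $j$ there is $a_j>0$ with the following property. If there are $z$ nodes that are $j$-essential, then there is a chain, in the pointwise order, of at least $a_jz$ distinct labelings of cost at most $j$.*

*Proof.* Assume $z>0$, and let $\lambda$ be the minimum cost. The two paths of an essential node show that $1\le\lambda\le j$. We use induction on $j$ and, for fixed $j$, downward induction on $\lambda$.

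Labelings are closed under pointwise maximum and minimum, and
$$\operatorname{cost}(f\vee g)+\operatorname{cost}(f\wedge g)=\operatorname{cost}(f)+\operatorname{cost}(g).$$
Take a maximal chain $g_1<\dots<g_p$ of labelings of cost $\lambda$. Formally, let $g_0$ be 0 and $g_{p+1}$ be 2 on all free nodes. The projection $f\mapsto(f\vee g_i)\wedge g_{i+1}$ maps labelings to labelings and does not increase cost. It leaves $f$ unchanged on the set $P_i$ of free nodes with $g_i=0$ and $g_{i+1}=2$. All but at most $jp$ free nodes lie in some $P_i$.

For an essential $u\in P_i$, choose a labeling $f$ that witnesses it. Record the number $j'$ of 1s in $P_i$, and the labels of the free neighbors of $P_i$. Each such neighbor has label 1 under $g_i$ or $g_{i+1}$. There are therefore at most $(j+1)9^j$ different records.

Take the most common record and one labeling $f$ that has it. Form a new instance by fixing all nodes outside $P_i$ according to $f$. Truncating the two paths shows that every node with this record is $j'$-essential in the new instance.

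If $j'<j$, the induction hypothesis applies. If $j'=j$, then $f$ has no free 1 outside $P_i$, and the new minimum cost exceeds $\lambda$. Otherwise, projection would give a labeling of cost $\lambda$ between $g_i$ and $g_{i+1}$ with a 1 in $P_i$, contradicting maximality. So the induction hypothesis applies in this case too.

We obtain a chain whose length is proportional to the number of essential nodes in $P_i$. Its members have cost at most $j$ in the original instance, and they remain distinct after projection. Concatenate the projected chains with $g_1,\dots,g_p$. Each labeling occurs at most three times, and the claim follows. ∎

### B. Short lists that detect reversed cuts

**Lemma 5.** *Each storage node $w$ can be given a list $\mathcal L(w)$ of $O(\Lambda)$ other storage nodes, so that every reversed cut has some $w\in T$ with $|T\cap\mathcal L(w)|\ge\ell$.*

*Proof.* We use the decomposition theorem of Cygan et al. [15]. There is $q=q(K)$ such that every graph has a tree decomposition $(B_t)$ with two properties. Adjacent bags share at most $q$ nodes. For each bag and each separation of order at most $K$, one side contains at most $q$ nodes of the bag.

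Add $s$ to every bag, increase $q$ by one, and root the tree. Let $\sigma_t$ be the intersection of $B_t$ with its parent bag, with $\sigma_t=\{s\}$ at the root. Let $V_t$ be the union of the bags in the subtree of $t$, and put $W_t=V_t\setminus\sigma_t$. All neighbors of $W_t$ lie in $\sigma_t$.

*Step 1: nodes in small local separators.* Let $R_t$ be the union of $T\cap W_t$ over all cuts with $|T\cap V_t|\le\ell$. We claim that
$$|R_t|=O(\Lambda). \tag{6}$$

For such a cut, label $G[V_t]$ by 2 on $X$, by 1 on $T$, and by 0 elsewhere. Regard $\sigma_t$ as fixed. We have $X\not\subseteq W_t$, since otherwise $T\subseteq V_t$. Also $Y\not\subseteq W_t$, since $s\in Y$. Each $u\in T\cap W_t$ therefore reaches $\sigma_t$ through $X$ and through $Y$. It is $j$-essential for $j=\ell-|T\cap\sigma_t|$.

There are at most $3^q$ ways to label $\sigma_t$. Lemma 4 gives a chain of $\Omega(|R_t|)$ labelings, each with at most $\ell$ nodes labeled 1 and with $s$ labeled 0. Keep every $(2\ell+2)$-th member, obtaining $f_1<\dots<f_r$. A label can rise at most twice, so consecutive members now differ on more than $\ell$ nodes.

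If $r\ge2$, put
$$U_i=\{x:f_i(x)\le1\le f_{i+1}(x)\},\qquad 1\le i<r.$$
Their union is $U=\{x:f_1(x)\le1\le f_r(x)\}$, which excludes $s$. The bags containing a given node are consecutive. Two nodes of $U$ with no common bag have labels 0 and 2 under some $f_i$, so they are not adjacent. Moreover, $U_{i-1}\cap U_i\subseteq f_i^{-1}(1)$.

Thus the $U_i$ form an $\ell$-decomposition, and each has more than $\ell$ nodes. Since $\partial U\subseteq\sigma_t\cup f_1^{-1}(1)\cup f_r^{-1}(1)$, we get $r-1\le(q+2\ell)\Lambda$. This proves (6).

*Step 2: locating a cut within a bag.* The *blocks* of $t$ are the singletons of $B_t$ and the sets $W_c$ for the children $c$ of $t$. They partition $V_t$.

Given a cut, define its *small side* $Z$ to be $X$ if $|X\cap B_t|\le q$, and $Y$ otherwise. Then $|Z\cap B_t|\le q$, and the other side meets $B_t$.

Two nodes of $B_t$ are *tied* if they are adjacent, or are joined by a path whose inner nodes lie in one $W_c$. In the latter case, $c$ *carries* the tie. Call a node *light* if it has at most $q+K+Kq$ ties.

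A tie from $Z\cap B_t$ to a node outside $Z\cup T$ cannot be a link. Each of its carriers has $W_c\cap T\ne\emptyset$, and there are at most $K$ such children. Hence this tie has at most $K$ carriers, and every node of $Z\cap B_t$ is light.

For $x\in V_t$, define a family $\mathcal B_t(x)$ of blocks as follows. Start with $\{x\}$ if $x\in B_t$, and with $\sigma_c$ if $x\in W_c$. Repeat $q$ times: add all nodes tied to a light node of the current set. The family consists of:

- the singletons of the resulting set;
- the block of $x$;
- every $W_c$ that carries a tie of a light node in the set, if that tie has at most $K$ carriers.

This family has $O(1)$ blocks and depends only on the block of $x$. It has the following property for every cut.

$(*)$ *If a path in $G[V_t]$ joins $x\in Z$ to $u\in T$, and all its nodes other than $u$ lie in $Z$, then the block of $u$ belongs to $\mathcal B_t(x)$.*

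Indeed, consecutive nodes of the path in $B_t$ are tied. At most $q$ of them lie in $Z$, and these are light, so the construction reaches all of them. This proves $(*)$ if $u\in B_t$, or if the path stays in one block.

Otherwise $u\in W_c$. Let $z$ be the last node of the path in $B_t$. From $u$, continue through the other side of the cut until first reaching a node $z'\in B_t$. Then $c$ carries the tie $zz'$, which has at most $K$ carriers. This proves $(*)$.

Put $\mathcal A_t=\bigcup_{x\in\sigma_t}\mathcal B_t(x)$. By $(*)$, each cut falls into one of two cases.

1. $Z\not\subseteq W_t$. Every node of $T\cap W_t$ reaches $\sigma_t$ through $Z$. All blocks meeting $T\cap V_t$ then belong to $\mathcal A_t$.
2. $Z=X\subseteq W_t$. Then $T\subseteq V_t$, and all blocks meeting $T$ belong to $\mathcal B_t(x)$, for every $x\in X$.

The cuts defining $R_t$ fall into case 1. So all blocks meeting $R_t$ belong to $\mathcal A_t$.

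*Step 3: the lists.* The indices $t$ with $w\in W_t$ form a path descending from the root. If $w\in R_t$, the same holds at every lower index of this path. At the root, $R_t$ is empty. Let $t(w)$ be the lowest index on the path with $w\notin R_t$.

For $t=t(w)$, collect the blocks of $\mathcal A_t$, together with those of $\mathcal B_t(x)$ for all
$$x\in N^*(v)\cap V_t,\qquad v\in\sigma_t\cup R_t\cup\{w\}.$$
These nodes $v$ lie in $O(1)$ blocks. So do the nodes $x$, because $v\in W_c$ implies $x\in W_c\cup\sigma_c$. We have therefore collected $O(1)$ blocks.

Let $\mathcal L(w)$ consist of the collected singletons and of the sets $R_c$ for the collected $W_c$, omitting $s$ and $w$. By (6), it has size $O(\Lambda)$.

Now take a reversed cut, with $v\in T$ and $x\in N^*(v)\cap X$. Choose a lowest $t$ with $T\cap W_t\not\subseteq R_t$; the root has this property. Then $|T\cap V_t|>\ell$, and $T\cap W_c\subseteq R_c$ for every child $c$.

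Every $w\in(T\cap W_t)\setminus R_t$ has $t(w)=t$. Pick such a $w$, taking $w=v$ if possible. In case 2, this ensures $v\in\sigma_t\cup R_t\cup\{w\}$. In either case, every block meeting $T\cap V_t$ was collected for $w$. Hence $T\cap V_t\subseteq\mathcal L(w)\cup\{w\}$. ∎

### C. Choosing the untrusted set

Starting from $G$, repeatedly delete a link whose ends are joined by $K+1$ other internally disjoint paths. Call the result $G'$. Whenever $|T|\le K$, the graphs $G-T$ and $G'-T$ have the same components.

No subgraph of $G'$ is $(K+2)$-connected in the usual sense. By Mader's theorem [16], every subgraph of $G'$ has average degree below $4(K+2)$. We can therefore orient $G'$ with out-degrees $O(1)$.

Add to each list $\mathcal L(v)$ the out-neighbors of $v$ and the nodes of $N^*(v)$, omitting $s$. Let $m=O(\Lambda)$ be a positive bound on the list sizes. Select each storage node independently with probability $p=1/(4\ell m)$. Let $A$ consist of the selected nodes whose lists contain fewer than $\ell$ selected nodes.

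A set of $\ell$ nodes lies in $A$ if it is selected and no other node of its lists is. In Lemma 2 we may thus take
$$a=p^\ell(1-p)^{\ell m}\ge\tfrac34p^\ell,\qquad b=p^{\ell+1}\le\tfrac14p^\ell. \tag{7}$$

Every $v\in A$ has a trusted supplier $\tau(v)\in N^*(v)$, and has fewer than $\ell$ out-neighbors in $A$. By Lemma 5, no reversed cut has $T\subseteq A$.

**Lemma 6.** *Every such set $A$ is $(\ell+\frac12)$-good.*

*Proof.* Keep each arc of $G'[A]$ independently with probability $\epsilon$. For $u\in A$, let $C_u$ consist of $u$ and all $v$ whose arc $v\to u$ is kept. Give a cluster $C$ weight equal to the expected number of $u$ with $C_u=C$. The total weight at each node is at most $1+\ell\epsilon$.

Fix a proper partition. A cluster $C_u$ adjacent to $d\ge2$ parts pays $\epsilon$ to the part containing $\tau(u)$, and $1-\epsilon$ to each other adjacent part. It pays at most $d-1$ in total. We show that each part $P\not\ni s$ receives at least $(\ell+1)(1-\epsilon)^2$ in expectation. After dividing the weights by $1+\ell\epsilon$, this gives (4) by (5).

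Put $\hat P=P\cup\{v\in A:\tau(v)\in P\}$. Each link of $G'$ leaving $\hat P$ has an untrusted end. Its *witness* is that end, or the head of the arc if both ends are untrusted.

For a witness $u$, the cluster $C_u$ is adjacent to $P$ and to another part with probability at least $\epsilon$. It pays $P$ at least $\epsilon^2$ in expectation. We may therefore assume that there are fewer than $(\ell+1)/\epsilon^2$ witnesses.

Call a witness $u\notin\hat P$ *strong* if it is adjacent to $P$ or has at least $M$ in-neighbors in $\hat P\cap A$. By (5), its cluster pays $P$ at least $(1-\epsilon)^2$ in expectation. It remains to find $\ell+1$ strong witnesses.

Let $T_0\subseteq A$ consist of the strong witnesses, the witnesses in $\hat P$, and the in-neighbors in $\hat P\cap A$ of the other witnesses. Then $|T_0|\le K$, and $T_0$ meets every link of $G'$ leaving $\hat P$. The component $Y$ of $s$ in $G-T_0$ thus avoids $\hat P$. Since $N(Y)\subseteq T_0$ separates $P$ from $s$, it has at least $\ell+1$ nodes.

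Let $v\in N(Y)$, and suppose that $\tau(v)\notin Y$. Being trusted, $\tau(v)$ lies in another component $X$ of $G-N(Y)$. Then $N(X)\subseteq A$ is the separator of a reversed cut, which is impossible.

So $\tau(v)\in Y$, and hence $v\notin\hat P$. The only nodes of $T_0$ outside $\hat P$ are strong witnesses. All nodes of $N(Y)$ are therefore strong witnesses. ∎

*Proof of Theorem 3.* The upper bound is Theorem 1. Lemmas 2 and 6, with (7), give
$$C_s\ge\frac{p^\ell}{4\ell+2}\,\Gamma.$$
Since $1/p=O(\Lambda)$, this is at least $c_\ell\Gamma/\Lambda^\ell$. ∎

## VIII. Conclusion

We studied the secure placement of a file over two-way links when each node's download is limited. For a fixed number of compromised nodes, one graph parameter decides whether the secrecy capacity vanishes as the network grows. Connectivity $\ell+1$ makes the task possible, and $2\ell+1$ is the least connectivity that guarantees a rate independent of the network size.

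For $\ell=1$, our bounds differ by an absolute constant factor. For $\ell\ge2$, they differ in the exponent of $\Lambda$, and we do not know whether $\Gamma/\Lambda$ is always the correct order. The constant $c_\ell$ obtained from the proof is very small. Improving it, and finding codes that need only local knowledge of the graph, remain open.
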